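# Separating Noise from Outliers in Similarity Search for Point Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study similarity search for point sets that are subject to noise, outliers, and an unknown transformation. Given a tolerance $r$, two sets are compared by matching their points one-to-one within distance $r$ and counting the points left over. The transformation may be a translation, a rigid motion, or a similarity or affine map with polynomially bounded coefficients. The database consists of $N$ sets, each of at most $n$ points from a grid of polynomial size in fixed dimension, and $r$ is at least inverse polynomial. For any constants $c>1$ and $\varepsilon>0$ we give a randomized data structure with space $N^{1+1/(2c-1)+\varepsilon}n^{O(1)}$ and query time $N^{1/(2c-1)+\varepsilon}n^{O(1)}$. It finds a match with tolerance $O(r\log\log n)$ that has at most $c$ times as many outliers as the best match with tolerance $r$. Thus it attains, at once, the best exponent known for Hamming space (up to $\varepsilon$) and the best approximation factor known for $L_\infty$, both of which are special cases. Under the Orthogonal Vectors conjecture, no comparable result holds for the partial Hausdorff distance.

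**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

**General Terms:** Algorithms, Theory

**Keywords:** Point pattern matching, nearest neighbor search, noise, outliers, data-dependent hashing.

## 1. INTRODUCTION

Two measurements of one point pattern usually differ in three ways. They are taken in different coordinate frames, every point is slightly displaced (*noise*), and some points occur in only one of them (*outliers*). There are efficient algorithms that compare two given sets in the presence of all three effects [1, 9]. In similarity search, the query must instead be compared with a large database, most of which there is no time to inspect.

Cho and Mount [8] addressed this problem for translations and outliers. They embedded the symmetric difference distance under translation into $L_1$ with distortion $O(\log^2 n)$. Their method requires matched points to coincide exactly, as does later work on sketching under shifts [3, 13]. They identified noise and larger transformation groups as the two main issues left open.

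Other approaches also cover only part of the problem. Geometric hashing [25] has no sublinear worst-case query bound. Farach-Colton and Indyk [10] handle the Hausdorff distance, which allows noise but no outliers. Indexes for the bottleneck distance [11, 23] do not allow arbitrary outliers either, and that of Fasy *et al.* stores $O(5^n)$ keys for each set at each scale. The Earth Mover's distance [18] adds up displacements, so it cannot tell many small ones from a few large ones. Har-Peled and Mahabadi [14] allow corrupted coordinates in vectors, where the correspondence between coordinates is known in advance.

To state our result, let $d$ be a constant, and let $\mathbb Z_u^d(\le n)$ be the collection of subsets of $\{0,\dots,u-1\}^d$ with at most $n$ points. As in [8], we assume $u\le n^{O(1)}$. Distances between points are measured in the $L_\infty$ norm; another norm would change only constant factors in the tolerance. For finite multisets $P,Q\subset\mathbb R^d$, define
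$$|P\,\Delta\,Q|_r=|P|+|Q|-2\mu,$$
where $\mu$ is the size of a largest one-to-one matching whose pairs are at distance at most $r$. For $r=0$ this is the size of the symmetric difference.

Let $\mathcal G$ be any one of the following families: the identity alone, the translations, the rigid motions, the similarities with scale factor in $[1/u,u]$, or the affine maps whose matrix entries are at most $u$ in absolute value. Put
$$\langle P\,\Delta\,Q\rangle_r=\min_{g\in\mathcal G}|P\,\Delta\,gQ|_r .$$

**Theorem 1.** *Fix constants $d$, $c>1$ and $\varepsilon>0$. Let $u\le n^{O(1)}$ and $1/u\le r\le u$. There is $D=O(\log\log n)$ for which any database $\mathcal P$ of $N$ sets from $\mathbb Z_u^d(\le n)$ can be preprocessed in polynomial time into a randomized structure of size $N^{1+\frac1{2c-1}+\varepsilon}n^{O(1)}$ with the following property. For each query $Q\in\mathbb Z_u^d(\le n)$, in time $N^{\frac1{2c-1}+\varepsilon}n^{O(1)}$ it returns $P\in\mathcal P$ and $g\in\mathcal G$ such that, with probability at least $2/3$,*
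$$|P\,\Delta\,gQ|_{Dr}\;\le\;c\cdot\min_{P^*\in\mathcal P}\langle P^*\,\Delta\,Q\rangle_r .$$

We know of no earlier structure for this problem with polynomial space, sublinear query time, and even polylogarithmic factors in both the tolerance and the number of outliers.

Both parameters of Theorem 1 meet known barriers, already for $d=1$ with no transformation.

- For small $r$ the problem contains nearest neighbor search in Hamming space. There the best known exponent is $1/(2c-1)$ [5], which is optimal for data-dependent hashing [6].
- Mapping $x\in\{0,\dots,M-1\}^n$ to $\{2Mi+x_i\}_i$ turns the condition $\|x-y\|_\infty\le r$ into $|P\,\Delta\,Q|_r=0$. For $L_\infty$ the best known factor with polynomial space is Indyk's $O(\log\log n)$ [16], which is optimal in restricted models [2, 19].

The second reduction also shows why two natural approaches fall short. Distinguishing $L_\infty$ distance at most $1$ from distance at least $D$ takes $\Omega(n/D^2)$ bits of communication [7], while a constant-factor gap in $L_1$ takes $O(1)$ bits [22]. So an embedding into $L_1$ that is chosen independently of the database needs $D=\Omega(\sqrt n)$. Alternatively, one could merge noise and outliers into a single distance and approximate that. The $\log\log n$ factor would then multiply the number of outliers too, and the guarantee would be empty whenever a fixed percentage of the points are outliers. The main work of this paper is to confine that factor to the noise.

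It matters that the matching is one-to-one. Let $H_r(P,Q)$ count the points of either set that have no point of the other within distance $r$. This is the count underlying the partial Hausdorff distance [15].

**Theorem 2.** *Assume the Orthogonal Vectors conjecture for randomized algorithms, and fix $0<\alpha<1$ and $\varepsilon>0$. For sets on the line with $u\le n^{O(1)}$, and for given $r$ and $k$, no structure with $(Nn)^{O(1)}$ preprocessing time and $N^{1-\varepsilon}n^{O(1)}$ query time distinguishes the following cases:*

*(i) some $P\in\mathcal P$ has $H_r(P,Q)\le k$;*

*(ii) every $P\in\mathcal P$ and every translation $t$ have $H_{nr}(P,Q+t)>n^\alpha k$.*

The proof of Theorem 1 runs as follows. The transformation is the easy part, since polynomially many candidates suffice. Among point sets of similar local density, noise acts like a bounded flow in a grid network, and outliers act like a vector of small $L_1$ norm. For vectors on a network, we first form coarse groups, losing $\log\log n$ in both parameters. Within a group we route away as much of each vector as the network permits and keep the *residual*. Outliers change the residual by at most their own norm. Noise can change it by much more. We show that when this happens, the two residuals overlap on coordinates that few database points use, and then a random cut makes progress. When it does not happen, a Hamming structure finishes the search.

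The alternation between dense balls and cuts comes from Indyk [16] and from data-dependent hashing [4, 5]. See [21] for the use of data-dependent maps into $L_1$. Our cuts are the coordinate samples of [17].

## 2. PRELIMINARIES

Fix constants $\rho,\delta\in(0,1)$, on which hidden constants may depend. Let $m$ be a sufficiently large upper bound on the dimension of all vectors, and put $\Lambda=\log\log m$. We write $\mathbb B$ for the unit ball of $L_1$, $a^+$ for $\max(a,0)$, and "poly" for a polynomial in $m$ and $\log N$. All inputs are rationals of $m^{O(1)}$ bits. Every optimization below is a linear or convex quadratic program, and can be solved exactly in polynomial time [20].

A *network* is a directed graph on a vertex set $V$ plus one extra *ground* vertex, with capacities $\operatorname{cap}(e)\ge0$. Both $|V|$ and the number of edges are at most $m/2$. For a real function $f$ on the edges, $\partial f\in\mathbb R^V$ denotes the net outflow. Define
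$$Z=\{\partial f: |f_e|\le\operatorname{cap}(e)\text{ for all }e\}.$$
Given $k>0$, a database vector $x$ and a query vector $y$ form a *near pair* if $x-y\in Z+k\mathbb B$. An *$(R,\kappa)$-group* with center $x_0$ is a collection of database vectors contained in $x_0+RZ+\kappa\mathbb B$.

For positive weights $w$, the *residual* $\operatorname{res}_w(x,t)$ is the minimizer of $\sum_v p_v^2/w_v$ over $p\in x+tZ$. The following two properties are classical in nature. The first goes back to Fujishige [12], and the second is the $L_1$ contraction familiar from total variation smoothing.

**Lemma 2.1.** *Let $p=\operatorname{res}_w(x,t)$.*

*(i) If $\psi$ is nondecreasing with $\psi(0)=0$, then $\sum_v\psi(p_v/w_v)(p'_v-p_v)\ge0$ for all $p'\in x+tZ$. In particular, $p$ has the least $L_1$ norm in $x+tZ$.*

*(ii) For all $x'$, we have $\|p-\operatorname{res}_w(x',t)\|_1\le\|x-x'\|_1$.*

*Proof.* Write $p=x+\partial f$ with $|f_e|\le t\operatorname{cap}(e)$. Let $\nu_v=p_v/w_v$, with $\nu=0$ at the ground. By optimality, $f$ minimizes $\langle\nu,\partial f\rangle=\sum_{e=(a,b)}f_e(\nu_a-\nu_b)$ among feasible flows. Hence $f_e$ takes its least feasible value if $\nu_a>\nu_b$, and its greatest if $\nu_a<\nu_b$. The same $f$ therefore minimizes $\langle\psi(\nu),\partial f\rangle$, which gives (i). For the norm statement take $\psi=\operatorname{sign}$.

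For (ii), define $p',f',\nu'$ from $x'$ in the same way, and let $s=\operatorname{sign}(\nu-\nu')$. Suppose $s_a>s_b$ on an edge $e=(a,b)$. Then $\nu_a-\nu_b>\nu'_a-\nu'_b$, so either $\nu_a>\nu_b$ or $\nu'_a<\nu'_b$. In both cases $f_e\le f'_e$. The case $s_a<s_b$ is symmetric. Thus $\langle s,\partial(f-f')\rangle\le0$, and
$$\|p-p'\|_1=\langle s,p-p'\rangle\le\langle s,x-x'\rangle\le\|x-x'\|_1.\qquad\square$$

Our structures are random trees. A node holds a collection $S$ of database vectors, distributes some or all of them among its children, and sends each query to one child. Each construction will specify when a node *settles* a near pair $(x,y)$ with $x\in S$. We say that the pair *advances* at the node if
$$\mathrm E\Big[\mathbf 1\{x,y\text{ go to the same child}\}\,\big(|S|/|S'|\big)^\rho\Big]\ge1+\gamma,$$
where $S'$ is the collection held by that child. Throughout, $\gamma=\Theta(1/(m\Lambda))$, with a sufficiently small constant.

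**Lemma 2.2.** *Suppose that at every node each near pair is either settled or advances. In a tree on $N$ vectors, truncated at depth $O(\gamma^{-1}\log 2N)$, each near pair is settled on the query's path with probability at least $N^{-\rho}/2$.*

*Proof.* We claim that with $h$ levels remaining the probability is at least $|S|^{-\rho}-(1+\gamma)^{-h}$. This is trivial if the bound is nonpositive, as it is for $h=0$, or if the node settles the pair. Otherwise induction gives at least $(1+\gamma)|S|^{-\rho}-(1+\gamma)^{-(h-1)}$, which is $1+\gamma$ times the claimed bound. Now choose $h$ with $(1+\gamma)^h\ge2N$. $\square$

We use two kinds of node. A *peeling node* removes a group containing at least half of $S$, and reports this group to every query that passes. Its only child receives the remaining vectors and all queries. Pairs with $x$ in the group are settled, and all others advance.

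A *cut node* assigns a vector $p_x$ to each $x\in S$ and a vector $q$ to the query. For near pairs these will lie in $\kappa\mathbb B$. It draws a coordinate $i$ and a threshold $s\in[-\kappa,\kappa]$ uniformly, and branches on whether coordinate $i$ is at least $s$. Fix $p=p_x$, and let $a(i,s)$ be the fraction of $S$ on the same side as $p$. Define the *gain*
$$\Gamma=\sum_i\Gamma_i,\qquad \Gamma_i=\int_{s\text{ does not separate }p_i,q_i}\big(a(i,s)^{-\rho}-1\big)\,ds .$$
In dimension $m'\le m$, the expectation in the definition of advancing equals
$$1+\frac{\Gamma-\|p-q\|_1}{2\kappa m'}.\tag{1}$$
Thresholds drawn from a grid of $(Nm)^{O(1)}$ values serve equally well, since for each $i$ we are averaging a step function with $O(N)$ steps and values in $[0,N]$.

**Lemma 2.3.** *If $\|p-q\|_1\le\eta+\Gamma/2$ and $\operatorname{avg}_{z\in S}\|p-p_z\|_1\ge8\eta/\rho$, then $\Gamma-\|p-q\|_1\ge\eta$.*

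*Proof.* Let $\sigma=\|p-q\|_1$. We have $a^{-\rho}-1\ge\rho(1-a)$, and the integral of $1-a$ over all cuts is $\operatorname{avg}_z\|p-p_z\|_1$. The separating cuts have measure $\sigma$, so $\Gamma-\sigma\ge8\eta-2\sigma$. The first hypothesis gives $\Gamma-\sigma\ge\sigma-2\eta$. Adding twice this inequality to the previous one gives $3(\Gamma-\sigma)\ge4\eta$. $\square$

Next we introduce a potential that measures how concentrated a vector is relative to the weights. Define *levels*
$$\theta_0=\big\lceil(12800/\delta)^{2/\rho}\big\rceil,\qquad\theta_{j+1}=\big\lfloor\theta_j^{1+\rho/2}\big\rfloor .$$
Then $\theta_{j+1}\ge4\theta_j$, and the least $J$ with $\theta_J>m$ is $O(\Lambda)$. For $0\le j\le J$, let $\psi_j(s)$ be $s/\theta_j$ clipped to $[-1,1]$, and put
$$\phi_j(s)=\int_0^s\psi_j,\qquad\Phi_j(p)=\sum_iw_i\,\phi_j(p_i/w_i),\qquad\Phi=\sum_{j=0}^J\Phi_j .$$
These functions are convex and piecewise quadratic, and
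$$0\le\Phi_j(p)\le\sum_i|p_i|\min\Big(1,\frac{|p_i|}{\theta_jw_i}\Big).\tag{2}$$
Call $w$ *admissible* if $w_i\ge\kappa/m$ for all $i$ and $\sum_iw_i\le17\kappa$. If $w_i\ge\kappa/m$ for all $i$, then every $p\in\kappa\mathbb B$ has $|p_i|<\theta_Jw_i$, so $\Phi$ is strictly convex on $\kappa\mathbb B$.

**Lemma 2.4.** *Let $K_1,K_2,\dots\subseteq\kappa\mathbb B$ be finitely many nonempty polytopes, given by linear programs and carrying masses $\mu_\ell\ge0$ of total at most $2$. In polynomial time one can find admissible weights such that the minimizers $p_\ell$ of $\Phi$ on $K_\ell$ satisfy, for all $i$ and $j\le J$,*
$$\sum\{\mu_\ell:|p_\ell(i)|\ge\theta_jw_i/4\}\le256/\theta_j .$$

*Proof.* For fixed $p$, the derivative of $\Phi(p)$ with respect to $w_i$ is $-\chi(p_i/w_i)$, where
$$\chi(s)=\sum_j\frac{\min(s^2,\theta_j^2)}{2\theta_j}.$$
This function is nondecreasing in $|s|$, and it satisfies $\chi(s)\le2|s|$ and $\chi(\theta_j/8)\ge\theta_j/128$.

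Start with $w_i=\kappa/m$ and consider $F=\sum_iw_i+\sum_\ell\mu_\ell\Phi(p_\ell)$, which is initially at most $(2J+3)\kappa$. Apply the following moves as long as possible, recomputing the minimizers after each.

- If $\sum_\ell\mu_\ell\,\chi(p_\ell(i)/2w_i)>2$, double $w_i$. The second term of $F$ falls by more than $2w_i$, so $F$ falls by at least $w_i$.
- If $w_i>\kappa/m$ and $\sum_\ell\mu_\ell|p_\ell(i)|<w_i/8$, halve $w_i$. The second term rises by at most $2\sum_\ell\mu_\ell|p_\ell(i)|<w_i/4$, so $F$ falls by at least $w_i/4$.

The process stops after $O(mJ)$ moves. Since no halving applies, $\sum_iw_i\le\kappa+16\kappa$. Since no doubling applies, the mass in the statement is at most $2/\chi(\theta_j/8)$. $\square$

For $0<\pi\le1$, call a family $(p_z)_{z\in S}$ *$\pi$-light* if, for all $i$ and $j\le J$, at most a $256/(\pi\theta_j)$ fraction of its members have $|p_z(i)|\ge\theta_jw_i/4$. For vectors $p'$ and $q$, define the Bregman divergences
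$$B_j=\Phi_j(p')-\Phi_j(q)-\langle\nabla\Phi_j(q),p'-q\rangle=\sum_iB_{j,i},$$
$$B_{j,i}=\int_{q_i}^{p'_i}\big(\psi_j(s/w_i)-\psi_j(q_i/w_i)\big)\,ds\;\ge0 .$$
A large coordinate that $q$ lacks contributes to the divergence, and one that $q$ shares contributes to the gain.

**Lemma 2.5.** *The following statements hold for $j<J$, and also with all signs reversed.*

*(i) If $p'_i\ge\theta_jw_i$ and $q_i<\theta_jw_i/2$, then $p'_i\le8B_{j,i}$.*

*(ii) Let $p$ belong to a $\pi$-light family, let $M\ge1$, and suppose $\theta_j^{\rho/2}\ge1280M/\pi$. If $p_i,q_i\ge\theta_jw_i/2$, then $\theta_{j+1}w_i\le\Gamma_i/M$.*

*Proof.* For (i), integrating $\psi_j(s/w_i)-1/2$ from $\theta_jw_i/2$ to $p'_i$ gives
$$B_{j,i}\ge\theta_jw_i/8+(p'_i-\theta_jw_i)/2\ge p'_i/8 .$$
For (ii), thresholds between $\theta_jw_i/4$ and $\theta_jw_i/2$ do not separate the two vectors, and they have $a^{-\rho}\ge\pi\theta_j^\rho/256\ge5M\theta_j^{\rho/2}$. Hence $\Gamma_i\ge(\theta_jw_i/4)\cdot4M\theta_j^{\rho/2}\ge M\theta_{j+1}w_i$. $\square$

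The next inequality is the basis of both constructions. The coefficient $1$ on its first term is what will preserve the number of outliers.

**Lemma 2.6.** *Let $w$ be admissible, let $p$ belong to a $1$-light family in $\kappa\mathbb B$, and let $\|q\|_1\le\|p'\|_1\le\kappa$. Then*
$$\|p-q\|_1\le\|p-p'\|_1+12\sqrt{\theta_0\kappa B_0}+16\sum_jB_j+\frac\delta5\,\Gamma .$$

*Proof.* Let $o(a,b)$ be $\min(|a|,|b|)$ if $ab>0$, and $0$ otherwise. Since $|a-b|=|a|+|b|-2o(a,b)$,
$$\|p-q\|_1-\|p-p'\|_1\le2\sum_i\big(o(p_i,p'_i)-o(p_i,q_i)\big).$$
Consider a positive term of the sum. By symmetry assume $p_i,p'_i>0$, and let $b=\min(p_i,p'_i)$. Then $q_i<b$ and the term equals $b-q_i^+$.

If $b<\theta_0w_i$, then $B_{0,i}\ge(b-q_i^+)^2/(2\theta_0w_i)$. By Cauchy–Schwarz, these terms total at most $\sqrt{34\theta_0\kappa B_0}$.

Otherwise $\theta_jw_i\le b<\theta_{j+1}w_i$ for some $j<J$. If $q_i<\theta_jw_i/2$, then $b\le8B_{j,i}$ by Lemma 2.5(i). If not, Lemma 2.5(ii) with $M=10/\delta$ gives $b\le\delta\Gamma_i/10$. Summing over $i$ completes the proof. $\square$

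## 3. COARSE GROUPING

An *$(R,\kappa)$-grouping* is a randomized structure of size $N\cdot\text{poly}$, built in polynomial time, that partitions the database into $(R,\kappa)$-groups centered at database vectors. Given a query, it reports some of the groups in poly time. Its *success probability* is the least probability, over near pairs $(x,y)$, that the group of $x$ is reported for $y$. As a starting point, we construct a grouping that does not distinguish noise from outliers.

**Lemma 3.1.** *There is an $(O(\Lambda),O(\Lambda k))$-grouping with success probability $N^{-\rho}/2$.*

*Proof.* Let $\|\cdot\|$ be the norm with unit ball $Z+k\mathbb B$. Write $Z=\{Af:\|f\|_\infty\le1\}$ for a matrix $A$. The dual norm is then $\|\nu\|_*=\|A^{\mathsf T}\nu\|_1+k\|\nu\|_\infty$. Put $\beta=1/100$ and $\eta=\rho\beta/16$, and choose $T=O(\Lambda)$ such that
$$12\sqrt{2\theta_0(J+1)/T}+32(J+1)/T\le\eta .$$

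Consider a node holding $S$. Let $R$ be the least radius of a ball that is centered at a member $x_0$ of $S$ and contains at least half of $S$. If $R\le T/\beta$, peel this ball. Otherwise we construct a cut at which every near pair advances. Lemma 2.2 then finishes the proof, with the vectors left at the depth limit becoming singleton groups.

Let $\tilde x=(x-x_0)/\max(2R,\|x-x_0\|)$. Radial retraction onto a ball is $2$-Lipschitz in any norm, so near pairs satisfy $\|\tilde x-\tilde y\|\le1/R$. For every vector $b$,
$$\operatorname{avg}_{x\in S}\|\tilde x-b\|\ge1/10.\tag{3}$$
Indeed, otherwise more than half of $S$ has $\|\tilde x-b\|<1/5$, and one of these members, say $x_1$, has $\|\tilde x_1\|\le1/2$. All of them then have $\|\tilde x\|<1$, so they were merely scaled. They lie within $4R/5$ of $x_1$, contradicting the choice of $R$.

Let $b$ be the mean of the $\tilde x$, rounded to a vector of $m^{O(1)}$ bits at distance at most $\beta$ from it. For a probability vector $p$ of even length, let $e(p)$ be its first half minus its second half, so that $e$ maps the simplex onto $\mathbb B$. For any vector $x$ and any $t\ge0$, define two sets of probability vectors:
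$$K_x(t)=\{p:\ \tilde x-k\,e(p)\text{ is within distance }t/R\text{ of }Z\},$$
$$K^*_x(t)=\{p:\ e(p)=A^{\mathsf T}\nu\text{ for some }\|\nu\|_*\le1\text{ with }\langle\nu,\tilde x-b\rangle\ge\|\tilde x-b\|-2t/R\}.$$
In each of the two systems the sets are nonempty and increase with $t$, and the pairs $(t,p)$ form a convex set. For a near pair, the set of either member at $t$ lies in the set of the other at $t+1$.

Apply Lemma 2.4, with $\kappa=1$ and masses $1/|S|$, to the sets $K_x(T)$, and separately to the sets $K^*_x(T)$. This gives $1$-light families $(p_x)$ and $(p^*_x)$, each with its own weights. We claim that one of them has average $L_1$ distance at least $\beta$ from its mean.

Suppose not, and denote means by bars. Write $\tilde x=k\,e(p_x)+Af_x+\xi_x$ with $\|f_x\|_\infty\le1$ and $\|\xi_x\|\le\beta$. Subtracting the mean gives
$$\tilde x-b=A(f_x-\bar f)+\xi'_x,\qquad\operatorname{avg}\|\xi'_x\|\le4\beta .$$
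Pair this with the vector $\nu$ that witnesses $p_x^*$. Since $f_x-\bar f$ has mean zero,
$$\operatorname{avg}\|\tilde x-b\|\le6\beta+\operatorname{avg}\big\langle e(p^*_x)-e(\bar p^*),\,f_x-\bar f\big\rangle\le8\beta .$$
This contradicts (3) and proves the claim.

Choose the system given by the claim, and call it $K$. By the triangle inequality, every $x\in S$ has $\operatorname{avg}_z\|p_x-p_z\|_1\ge\beta/2=8\eta/\rho$. Form a cut node from these vectors, assigning to a query $y$ the minimizer $q$ of $\Phi$ on $K_y(T+1)$.

Fix a near pair, and let $h(t)$ be the minimum of $\Phi$ on $K_x(t)$. This function is convex and nonincreasing, with values in $[0,J+1]$. Take $p'=p=p_x$. Since $p\in K_y(T+1)\subseteq K_x(T+2)$, the optimality of $q$ gives
$$\sum_jB_j\le\Phi(p)-\Phi(q)\le h(T)-h(T+2)\le2(J+1)/T .$$
Lemma 2.6 yields $\|p-q\|_1\le\eta+\Gamma/2$. By Lemma 2.3 and (1), the pair advances. $\square$

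## 4. NOISE-REMOVING MAPPING

We now remove the factor $\Lambda$ from the outliers while keeping the noise factor at $O(\Lambda)$. Lemma 2.6 alone reduces the outlier radius of a group by a constant factor for every $O(\Lambda)$ added to its noise radius. The following lemma, our main technical result, achieves a reduction of order $\sqrt\Lambda$ at the same cost.

**Lemma 4.1.** *Let $S$ be an $(R,\kappa-k)$-group centered at the origin, where $k\le\kappa=O(\Lambda k)$, and put $\eta=(1+\delta)k+\kappa/\sqrt\Lambda$. There are $T=O(\Lambda)$, weights $w$, and a random cut of $S$, computable in polynomial time, with the following property. Write*
$$p_x=\operatorname{res}_w(x,R+2T),\qquad q_y=\operatorname{res}_w(y,R+2T+1).$$
*A near pair $(x,y)$ advances if either*

*(i) $\operatorname{avg}_{z\in S}\|p_x-p_z\|_1\ge8\eta/\rho$, or*

*(ii) $\eta\le3k$ and $\|p_x-q_y\|_1>\eta+\delta k$.*

*Proof.* Let $T_0=34(J+1)$, and let $T=\lceil C\Lambda\rceil\ge2T_0$ for a constant $C$ chosen below. For $0\le t\le T$ put
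$$p_x^t=\operatorname{res}_w(x,R+2t),\qquad q^t=\operatorname{res}_w(y,R+2t+1).$$
Let $\pi_T=1$, and let $\pi_t=\pi=\delta k/(4\kappa T)$ for $t<T$. Obtain $w$ from Lemma 2.4, applied to the sets $(x+(R+2t)Z)\cap\kappa\mathbb B$ with masses $\pi_t/|S|$. By Lemma 2.1(i), the residual minimizes the $L_1$ norm and every $\Phi_j$ simultaneously. Hence the minimizers in Lemma 2.4 are the vectors $p_x^t$, and the family at time $t$ is $\pi_t$-light.

The node draws $t$ with probability proportional to $\pi_t$, and then cuts using the vectors at time $t$. Fix a near pair. Let $\Gamma^t$ be its gain at time $t$, and let $\sigma_t=\|p_x^t-q^t\|_1$. By (1), it suffices to show that
$$W=\sum_t\pi_t(\Gamma^t-\sigma_t)\ge k/2 .$$
We may therefore assume $W<k$.

We first separate the two kinds of error. Choose $x'$ with $\|x-x'\|_1\le k$ and $x'-y\in Z$. Put
$$p'^{\,t}=\operatorname{res}_w(x',R+2t),\qquad h_j(t)=\Phi_j(p'^{\,t}).$$
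We have $x'+(R+2t)Z\subseteq y+(R+2t+1)Z\subseteq x'+(R+2t+2)Z$. Lemma 2.1 therefore gives
$$\|p_x^t-p'^{\,t}\|_1\le k,\qquad\|q^t\|_1\le\|p'^{\,t}\|_1\le\kappa,\qquad B_j^t\le h_j(t)-h_j(t+1),\tag{4}$$
where $B_j^t$ is the divergence of $p'^{\,t}$ from $q^t$. As the minimum of $\Phi_j$ over $x'+(R+2t)Z$, the function $h_j$ is convex and nonincreasing, with values in $[0,\kappa]$. Also $\sigma_t\le2\kappa$, so $W<k$ implies $\Gamma^t\le5\kappa/\pi$ for all $t<T$.

Let $M=5\kappa/(\pi k)$, and let $j_0$ be the least index with $\theta_{j_0}^{\rho/2}\ge1280M/\pi$. Since $M/\pi=T^{O(1)}$, we have $j_0=O(\log\log T)$. The total potential may start at order $\Lambda\kappa$. The main step is to show that it soon becomes much smaller:
$$\sum_{j=0}^Jh_j(T_0)\le(j_0+8)\kappa+kT_0 .\tag{5}$$
This is trivial if $j_0>J$, so assume otherwise.

Fix $t<T$. For $j_0\le j<J$, say that coordinate $i$ has *level $j$* if $\theta_jw_i\le|p'^{\,t}_i|<\theta_{j+1}w_i$. Let $m_j(t)$ be the sum of $|p'^{\,t}_i|$ over these coordinates. Consider one of them, and assume by symmetry that it is positive. There are three cases.

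- If $q^t_i<\theta_jw_i/2$, then $p'^{\,t}_i\le8B^t_{j,i}$ by Lemma 2.5(i).
- If $p_x^t(i)<\theta_jw_i/2$, then $p'^{\,t}_i\le2|p'^{\,t}_i-p^t_x(i)|$.
- Otherwise $p'^{\,t}_i\le\Gamma^t_i/M$ by Lemma 2.5(ii).

Over all levels together, the second case contributes at most $2k$ and the third at most $k$. Thus, for any numbers $\omega_j\in[0,1]$,
$$\sum_{j_0\le j<J}\omega_jm_j(t)\le8\sum_{j=j_0}^J\omega_j\big(h_j(t)-h_j(t+1)\big)+3k.\tag{6}$$

Informally, (6) says that all but $O(k)$ of the mass at these levels moves down at every step. We follow it with a window that also moves down. Define
$$\lambda_t=2^{-J-1}(49/48)^t,\qquad\omega_j(t)=\min(1,2^j\lambda_t),\qquad\Psi(t)=\sum_{j=j_0}^J\omega_j(t)h_j(t).$$
Then $\Psi(0)\le\kappa$. By (2), a coordinate with $|p'^{\,t}_i|<\theta_{\ell+1}w_i$ contributes at most $|p'^{\,t}_i|\min(1,4^{\ell+1-j})$ to $h_j(t)$. Summing geometric series gives
$$\sum_{j:\ \omega_j(t)<1}\omega_j(t)\min(1,4^{\ell+1-j})\le\min(2,\,6\cdot2^\ell\lambda_t)\le6\,\omega_\ell(t).$$
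Use this with $\ell$ equal to the level of the coordinate, or with $\ell=j_0$ for coordinates below level $j_0$. We obtain
$$\sum_{j:\ \omega_j(t)<1}\omega_j(t)h_j(t)\le6\sum_{j_0\le\ell<J}\omega_\ell(t)m_\ell(t)+6\kappa\,\omega_{j_0}(t).\tag{7}$$

In one step, a weight below $1$ grows by at most $1/48$ of its value, and the other weights do not change. Combining (6) and (7),
$$\begin{aligned}\Psi(t+1)-\Psi(t)&\le\frac1{48}\sum_{j:\ \omega_j(t)<1}\omega_j(t)h_j(t)-\sum_{j=j_0}^J\omega_j(t)\big(h_j(t)-h_j(t+1)\big)\\&\le\frac{\kappa\,\omega_{j_0}(t)+3k}{8}.\end{aligned}$$
Let $t_1$ be the first time at which $\omega_{j_0}=1$. Since $(49/48)^{34}>2$, we have $t_1\le T_0$. Also $\sum_{t<t_1}\omega_{j_0}(t)\le49$. Hence
$$\sum_{j=j_0}^Jh_j(T_0)\le\Psi(t_1)\le8\kappa+kT_0 .$$
Each of the $j_0$ lower levels adds at most $\kappa$, and this proves (5).

By (4), (5) and convexity,
$$B_0^T\le\frac\kappa T,\qquad\sum_jB_j^T\le\frac2T\big((j_0+8)\kappa+kT_0\big).$$
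Applying Lemma 2.6 at time $T$, and taking $C$ large enough, we get
$$\sigma_T\le k+12\kappa\sqrt{\frac{\theta_0}T}+\frac{32}T\big((j_0+8)\kappa+kT_0\big)+\frac\delta5\Gamma^T\le\eta+\frac\delta5\Gamma^T .$$
In case (i), Lemma 2.3 gives $\Gamma^T-\sigma_T\ge\eta\ge k$. In case (ii),
$$\Gamma^T-\sigma_T\ge(5/\delta-1)(\sigma_T-\eta)-\eta\ge4k-3k=k .$$
The times $t<T$ reduce $W$ by at most $2\kappa\pi T=\delta k/2$. So $W\ge k/2$ in both cases. $\square$

Case (i) lets us shrink the groups.

**Lemma 4.2.** *There is an $(O(\Lambda),O(k))$-grouping with success probability $N^{-3\rho}/8$.*

*Proof.* Given an $(R,\kappa-k)$-group, translate its center to the origin and build a tree on it, applying Lemma 4.1 at each node. Suppose some $x_0\in S$ has $\|p_x-p_{x_0}\|_1\le16\eta/\rho$ for at least half of the $x\in S$. These vectors form a $(2R+4T,\,16\eta/\rho)$-group centered at $x_0$, and we peel it. Otherwise condition (i) holds for every $x\in S$, and we cut.

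This refinement replaces the outlier radius by $O(k+\kappa/\sqrt\Lambda)$. By Lemma 2.2 it succeeds with probability at least $N^{-\rho}/2$. Start from Lemma 3.1 and refine twice. The outlier radius goes from $O(\Lambda k)$ to $O(\sqrt\Lambda\,k)$ and then to $O(k)$, while the noise radius stays $O(\Lambda)$. $\square$

Case (ii) lets us pass to Hamming space, where we use the following theorem of Andoni and Razenshteyn [5]. Let $c_0>1$ be a constant and put $\tau=1/(2c_0-1)$. Given a radius, $N$ binary strings of length $\ell$ can be preprocessed in polynomial time into a structure with space $N^{1+\tau+o(1)}\ell^{O(1)}$ and query time $N^{\tau+o(1)}\ell^{O(1)}$. If some string lies within the radius of the query, then with constant probability the structure returns one within $c_0$ times the radius.

**Lemma 4.3.** *There is a structure with space $N^{1+\tau+o(1)}m^{O(1)}$ and query time $N^{\tau+o(1)}m^{O(1)}$ that returns a list of database vectors. If the query $y$ belongs to a near pair, then with probability $\Omega(N^{-4\rho})$ the list contains a vector $z$ with*
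$$z-y\in O(\Lambda)\,Z+c_0(1+5\delta)k\,\mathbb B .$$

*Proof.* On each group from Lemma 4.2, translated to the origin, build a tree that uses the cut of Lemma 4.1 at every node. Now $\kappa=O(k)$, so for large $m$ we have $\eta\le(1+2\delta)k\le3k$. Say that a node settles a pair if $\|p_x-q_y\|_1\le(1+3\delta)k$. Every other pair advances by condition (ii), so Lemma 2.2 applies.

At each node, round the coordinates of the vectors $p_x$ to multiples of $\delta k/m$ and write them in unary. This gives strings of length $O(m^2)$, whose Hamming distances, suitably scaled, equal the $L_1$ distances up to an additive $\delta k$. Store them in a Hamming structure with radius corresponding to $(1+4\delta)k$. A query consults this structure at every node on its paths where $\|q_y\|_1\le\kappa$.

At a settling node the query obtains, with constant probability, a vector $z$ with $\|p_z-q_y\|_1\le c_0(1+5\delta)k$. Both $z-p_z$ and $y-q_y$ lie in $O(\Lambda)Z$, which gives the claim. The nodes at any one depth hold disjoint collections, so the stated resource bounds follow. $\square$

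## 5. SIMILARITY SEARCH

We now prove Theorem 1, beginning with the transformation. If an optimal $g$ matches no point, then the identity is also optimal. Otherwise all coefficients of $g$ are $n^{O(1)}$. A sufficiently fine net of the parameters therefore gives a fixed list of $n^{O(1)}$ members of $\mathcal G$, one of which agrees with an optimal map to within $r$ on the whole grid. We query with the image of $Q$ under every map in the list.

We also round $r$ up to a power of two, and round the image points to multiples of $r$. These steps change the tolerance by a constant factor. After rescaling, the tolerance is $1$ and all points lie in $[0,U]^d$, where $U=n^{O(1)}$.

We build one structure for each $k\in\{1/(2c),1,2,\dots,2n\}$. The first value handles an optimum of zero, since outlier counts are integers. Every candidate returned is evaluated by bipartite matching, and the best is kept. So it suffices to solve the following problem: if some $P^*\in\mathcal P$ has $|P^*\,\Delta\,Q|_1\le k$, list a set $P\in\mathcal P$ with $|P\,\Delta\,Q|_{O(\log\log n)}\le ck$.

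Let $L\ge1$ be an integer to be chosen, and let $V$ be the vertex set of a grid of side $L$ covering $[0,U]^d$. We may take $m=O(n(U+2)^d)$ independently of $L$, so $\Lambda=O(\log\log n)$. Write $P(v,a)$ for the number of points of $P$ within distance $a$ of $v$. Say that $P$ is *$\kappa$-compatible* with a set $C$ if
$$\sum_{v\in V}\big(P(v,2L)-C(v,3L)\big)^+\le\kappa\qquad\text{and}\qquad\sum_{v\in V}\big(C(v,3L)-P(v,4L)\big)^+\le\kappa .$$

**Lemma 5.1.** *There are $R=O(\Lambda)$ and $\kappa=O(k)$, independent of $L$, such that the following holds for $L\ge2(R+1)$. With the resources of a grouping, $\mathcal P$ can be partitioned into classes, each having a center $C\in\mathcal P$ with which all of its members are $\kappa$-compatible. If $|P^*\,\Delta\,Q|_1\le k$, then $Q$ is $\kappa$-compatible with the center of the class of $P^*$, and this class is reported with probability at least $N^{-3\rho}/8$.*

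*Proof.* For each $v\in V$, list the numbers $(4L-\|a-v\|_\infty)^+$, for $a\in P$, in decreasing order, and pad with zeros to length $n$. Let $\Theta P$ be the concatenation of these lists.

Moving every point by at most $1$ changes each entry by at most $1$. Deleting a point can only lower the entries, and it lowers their sum by at most $4L\cdot8^d$. Hence $|P^*\,\Delta\,Q|_1\le k$ implies
$$\Theta P^*-\Theta Q\in Z_0+k_1\mathbb B,\qquad k_1=4L\cdot8^dk,$$
where $Z_0$ is the unit ball of $L_\infty$. This is the polytope of the network that joins every coordinate to the ground by an edge of capacity $1$.

Apply Lemma 4.2 to this network, obtaining $(R,O(k_1))$-groups. If $P$ is a member of a group with center $C$, or is a query near a member, then $\Theta P-\Theta C\in(R+1)Z_0+O(k_1)\mathbb B$. Since $R+1\le L/2$, only $O(k_1/L)=O(k)$ entries differ by $L$ or more.

If $C(v,3L)<i\le P(v,2L)$, then entry $(v,i)$ is at least $2L$ in $\Theta P$ and at most $L$ in $\Theta C$. If $P(v,4L)<i\le C(v,3L)$, then it is zero in $\Theta P$ and at least $L$ in $\Theta C$. Both sums in the definition are therefore $O(k)$. $\square$

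Fix a class with center $C$. Form a network on $V$ by directing an edge from each $v$ to its successor along each axis, with capacity $C(v,3L)/L$. Let $Z$ be its polytope. Represent a set $P$ by the vector
$$\widehat P_v=\sum_{a\in P}b_v(a),\qquad b_v(a)=\prod_{i=1}^d\big(1-|a_i-v_i|/L\big)^+ .$$
Thus each point spreads one unit of mass over the corners of its cell. The next two lemmas show that this representation preserves the number of outliers, up to an error that decreases with $L$.

**Lemma 5.2.** *If $P$ is $\kappa$-compatible with $C$ and $|P\,\Delta\,Q|_1\le k$, then $\widehat P-\widehat Q\in Z+(k+2d\kappa/L)\mathbb B$.*

*Proof.* Each unmatched point contributes a vector of $L_1$ norm $1$. Move each matched point of $P$ to its partner, one coordinate at a time. A move of length $s$ inside a cell transfers total mass $s/L$ along the edges of that cell parallel to the move. So a point puts at most $1/L$ on any edge, and uses only edges whose tails are within $L+1\le2L$ of it.

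The total flow on an edge with tail $v$ is therefore at most $P(v,2L)/L$ in absolute value. Truncating the flow to the capacities removes at most $d\kappa/L$ in all. This changes the net outflows by at most $2d\kappa/L$ in $L_1$. $\square$

**Lemma 5.3.** *Let $P$ and $Q$ be $\kappa$-compatible with $C$, and suppose $\widehat Q-\widehat P\in TZ+k'\mathbb B$. If $L\ge d9^dT$, then*
$$|P\,\Delta\,Q|_{17L}\le k'+4dT\kappa/L .$$

*Proof.* Truncate the flow so that every edge $e$ with tail $v$ satisfies
$$|f_e|\le\frac TL\min\big(P(v,4L),\,Q(v,4L)\big).$$
By compatibility this removes at most $2dT\kappa/L$ in all. Thus $\widehat Q-\widehat P=\partial f+\xi$, where $\|\xi\|_1\le k'+4dT\kappa/L$.

Let $X\subseteq Q$ be nonempty, and let $Y$ consist of the points of $P$ within $17L$ of $X$. Define
$$\nu_v=\begin{cases}1&\text{if }\operatorname{dist}(v,X)\le6L,\\ 1/2&\text{if }6L<\operatorname{dist}(v,X)\le12L,\\ 0&\text{otherwise.}\end{cases}$$
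Let $Q_1$ consist of the points of $Q$ whose distance from $X$ lies in $(L,11L]$. Let $P_1$ consist of the points of $P$ whose distance from $X$ lies in $(7L,17L]$.

The interpolated function $a\mapsto\sum_vb_v(a)\nu_v$ takes values in $[0,1]$. It equals $1$ on $X$, is at least $1/2$ on $Q_1$, is at most $1/2$ on $P_1$, and vanishes on $P\setminus Y$. Hence
$$\langle\nu,\widehat Q-\widehat P\rangle\ge|X|-|Y|+\tfrac12\big(|Q_1|+|P_1|\big).$$

Consider an edge with tail $v$ whose ends have values $1$ and $1/2$. Then $\operatorname{dist}(v,X)\in(5L,7L]$, so $Q(v,4L)$ counts only points of $Q_1$. If the values are $1/2$ and $0$, then $\operatorname{dist}(v,X)\in(11L,13L]$, so $P(v,4L)$ counts only points of $P_1$. Along all other edges $\nu$ is constant. Each point is counted for at most $d9^d$ edges, and therefore
$$\langle\nu,\partial f\rangle\le\frac{d9^dT}{2L}\big(|Q_1|+|P_1|\big)\le\tfrac12\big(|Q_1|+|P_1|\big).$$

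It follows that $|X|-|Y|\le\langle\nu,\xi\rangle\le\|\xi^+\|_1$. By the deficiency form of Hall's theorem, a maximum matching with tolerance $17L$ misses at most $\|\xi^+\|_1$ points of $Q$. Symmetrically, it misses at most $\|(-\xi)^+\|_1$ points of $P$. These two bounds add up to $\|\xi\|_1$. $\square$

It remains to assemble the pieces. Assume $\varepsilon<1$ and put $\rho=\varepsilon/9$. Choose $c_0\in(1,c)$ with $\tau=1/(2c_0-1)\le1/(2c-1)+\rho$, and then choose $\delta$ such that
$$c_0(1+5\delta)(1+\delta)+\delta\le c .$$
Form the classes of Lemma 5.1. For each class, build the structure of Lemma 4.3 on the vectors $\widehat P$, with $(1+\delta)k$ in place of $k$. Let $T=O(\Lambda)$ be the coefficient of $Z$ in that lemma. None of $R$, $T$ and $\kappa/k$ depends on $L$, and $\kappa/k=O(1)$. So we can choose $L=O(\Lambda)$ with
$$L\ge2(R+1),\qquad L\ge d9^dT,\qquad4dT\kappa/L\le\delta k .$$

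Suppose that $|P^*\,\Delta\,Q|_1\le k$. The class of $P^*$ is reported with probability $\Omega(N^{-3\rho})$. By Lemma 5.2, $\widehat{P^*}$ and $\widehat Q$ form a near pair in its network. With a further probability of $\Omega(N^{-4\rho})$, the search in this class lists a set $P$ with
$$\widehat P-\widehat Q\in TZ+c_0(1+5\delta)(1+\delta)k\,\mathbb B .$$
Both $P$ and $Q$ are $\kappa$-compatible with the center, so Lemma 5.3 gives $|P\,\Delta\,Q|_{17L}\le ck$.

Taking $O(N^{7\rho})$ independent copies raises the success probability to $2/3$. The query time is $N^{\tau+7\rho+o(1)}n^{O(1)}$, and the space is larger by a factor of $N$. Since $17L=O(\log\log n)$, Theorem 1 follows. $\square$

## 6. PARTIAL HAUSDORFF DISTANCE

In the Orthogonal Vectors problem we are given two lists of $N$ vectors in $\{0,1\}^\ell$, and must decide whether some vector of the first list is orthogonal to some vector of the second. The conjecture states that no algorithm does this in time $N^{2-\Omega(1)}\ell^{O(1)}$. It follows from the Strong Exponential Time Hypothesis [24].

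To prove Theorem 2, assume $\ell\ge2$ and fix an integer $j>3/(1-\alpha)$. Put $M=\ell^j$ and $n=(\ell+1)M$, so that $M>n^\alpha\ell$. Let $r=M$ and $k=\ell$. For $0\le i\le\ell$, let *block $i$* consist of the $M$ consecutive integers starting at $5nMi$.

For a vector $a$ of the first list, let $P_a$ contain block $0$, all of block $i$ when $a_i=1$, and the first point of block $i$ when $a_i=0$. For a vector $b$ of the second list, let $Q_b$ contain block $0$ and the first point of each block $i$ with $b_i=0$.

If $a$ and $b$ are orthogonal, then only the single points of $P_a$ in blocks with $b_i=1$ lack a neighbor within $r$. So $H_r(P_a,Q_b)\le k$.

Suppose instead that $a_i=b_i=1$, and consider any translation $t$. If $|t|>nM+M$, then the leftmost of the two copies of block $0$ has no point of the other set within $nM$. Otherwise block $i$ of $P_a$ is at distance at least $4nM-2M>nM$ from $Q_b+t$. In either case $H_{nr}(P_a,Q_b+t)\ge M>n^\alpha k$.

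Split the first list into parts of size $N^\beta$, where $\beta>0$ is small enough that preprocessing all the parts takes time $N^{3/2}\ell^{O(1)}$. Query every part with every $Q_b$, using $O(\log N)$ independent copies to make errors unlikely. This solves the problem in time $N^{2-\Omega(1)}\ell^{O(1)}$, contrary to the conjecture. $\square$

## 7. CONCLUSIONS

For point sets on a polynomial grid in fixed dimension, we have reduced similarity search with noise and outliers to near neighbor search in Hamming space. The reduction loses an arbitrarily small constant factor in the number of outliers and a factor of $O(\log\log n)$ in the tolerance. Its overhead in time and space is $N^\varepsilon n^{O(1)}$. The Hamming structure is used as a black box, so other tradeoffs between space and query time carry over with this overhead.

The polynomial factor in $n$ is large, because we enumerate transformations and solve convex programs along each search path. It would be useful to make this factor nearly linear for translations, as the embedding time of [8] is in the absence of noise. Sections 3 and 4 apply to every network, and only Section 5 uses the fact that $d$ is fixed. We leave open whether noise and outliers can be separated in the same way in high dimension.
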